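# Uncertainty relations with undistillable quantum memory for the Wehrl entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entangled memory can lower the infimum of the Wehrl entropy of $M$ bosonic modes from $M$ to $0$. We prove that bound entanglement cannot lower it at all. Throughout, the measured system $A$ has finite average energy. If $\rho_{AB}$ is one-copy undistillable and the memory $B$ has finite entropy, the outcome $Z$ of the heterodyne measurement on $A$ satisfies
$$\theta^{-1}\!\left(\frac{S(Z|B)}{M}\right)\ge\theta^{-1}\!\left(\frac{S(A|B)}{M}\right)+1,\qquad \theta(G)=\frac{G\ln G}{G-1}.$$
Separable Gaussian states asymptotically saturate this relation. It is therefore optimal for separable states, for states with positive partial transpose, and for undistillable states. We also find the optimal tradeoff between such a memory and a second, unrestricted one. Finally, we prove that a one-copy undistillable memory does not change the optimal lower bound on any finite positive combination of entropies of Gaussian measurements. In particular, either of the inequalities $S(Z|B)<M$ and $S(Q|B)+S(P|B)<M\ln(e\pi)$ certifies that the state is distillable.

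## 1 Introduction

An entropic uncertainty relation limits how well the outcomes of incompatible measurements can be predicted. An observer with a quantum memory can beat the memoryless limit, and in doing so certifies entanglement [1, 2]. The standard relations with memory contain the conditional von Neumann entropy $S(A|B)$ as a correction. When they force $S(A|B)<0$, entanglement can be distilled by hashing [3, 4].

For continuous variables this argument leaves a gap. The Wehrl entropy is the entropy of the outcome $Z$ of a heterodyne measurement, and for $M$ modes it is at least $M$ [5]. De Palma [6] proved that with an arbitrary memory the optimal relation is
$$S(Z|B)\ge M\ln\left(e^{S(A|B)/M}+1\right).\tag{1}$$
For $S(A|B)\ge0$ this gives $S(Z|B)\ge M\ln2$, which is the entanglement witness of [6]. On the other hand, [5] and concavity give $S(Z|B)\ge M$ for separable states, and the same bound holds when the memory is itself measured [7]. Position and momentum show a similar gap: the sum of their entropies is at least $M\ln(e\pi)$ without memory [8, 9], while the known bound with memory is $M\ln(2\pi)+S(A|B)$ [10, 11].

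Bound entangled states [12] have $S(A|B)\ge0$ but are not separable, so these results allow them anywhere in the two gaps. There is no general reason to exclude them, since bound entanglement suffices for steering [13] and for Bell nonlocality [14]. We ask which uncertainty relations hold when no entanglement can be distilled between the system and the memory. To our knowledge, this question has not been considered.

We answer it for states with finite energy on $A$, assuming only that a single copy cannot be filtered to an entangled pair of qubits. The bipartite relation (Theorem 3, for memories with finite entropy) has the form of (1), with the logarithm replaced by
$$\theta(G)=\frac{G\ln G}{G-1}=1+\int_0^1\ln(1-s+Gs)\,ds .\tag{2}$$
This function is an increasing concave bijection of $[0,\infty)$, with $\theta(0)=0$ and $\theta(1)=1$. The new relation is strictly stronger than (1), and for $S(A|B)>0$ it is strictly weaker than the optimal memoryless relation [15]. It is new already for separable states. It follows from a tripartite relation (Theorem 2), and both are optimal (Theorem 5).

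Theorem 4 closes the gap for every finite family of Gaussian measurements, including position and momentum. Our results certify distillability, but they do not give a distillation rate.

The proof of Theorem 2 follows Carlen's route to the Wehrl–Lieb bound through the Fisher information [16]. We split the Fisher information with memory into its extremal components [17, 18] and run Stam's argument [19] on each component separately. This refines the isoperimetric inequality with quantum conditioning [20, 21]. Undistillability enters through a partially transposed Cauchy–Schwarz inequality of the type used by Hillery and Zubairy [22]. Theorem 4 combines this inequality with a matrix-valued, entropic version of the Gaussian interpolation used for complex hypercontractivity [9, 23].

Section 2 fixes the setting, and Section 3 proves the isoperimetric inequality. Sections 4 and 5 contain the tripartite and bipartite relations, Section 6 treats general Gaussian measurements, and Section 7 proves optimality. Two lemmas are in the Appendix.

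## 2 Gaussian quantum systems and undistillable states

The system $A$ has $M$ modes, with ladder operators $a_i$ and photon number $N=\sum_ia_i^\dagger a_i$. The quadratures $R=(Q_1,P_1,\dots,Q_M,P_M)$ satisfy $[R_i,R_j]=\mathrm i\Delta_{ij}$, and the vacuum has covariance matrix $I/2$. Finite energy means $\operatorname{Tr}[\rho_AN]<\infty$. All Hilbert spaces are separable. We put $g(x)=(x+1)\ln(x+1)-x\ln x$.

### 2.1 Coherent states and Gaussian measurements

The heterodyne measurement is the POVM $|z\rangle\langle z|\,d\mu(z)$, where $|z\rangle$ is a coherent state and $d\mu=d^{2M}z/\pi^M$. Let $\zeta$ be a random vector with density $e^{-|z|^2}$ with respect to $\mu$. We write $\partial_i=\partial/\partial z_i$, $\bar\partial_i=\partial/\partial\bar z_i$ and $\mathcal L_0=\sum_i\partial_i\bar\partial_i$.

Let $B$ be finite-dimensional, and let $\tau$ be an operator on $AB$ supported on a subspace of bounded photon number. Its symbol $\omega_\tau(z)=e^{|z|^2}\langle z|\tau|z\rangle$ is a matrix-valued polynomial, and
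$$\omega_{a_i\tau}=\bar\partial_i\omega_\tau,\qquad\omega_{\tau a_i^\dagger}=\partial_i\omega_\tau,\qquad\operatorname{Tr}_A\tau=\mathbb E\,\omega_\tau(\zeta)=(e^{\mathcal L_0}\omega_\tau)(0).\tag{3}$$

A Gaussian measurement with outcome $X\in\mathbb R^m$ is given by a real $m\times2M$ matrix $L$ and a real symmetric matrix $\beta\ge\frac{\mathrm i}2L\Delta L^T$, through
$$\mathbb E\,e^{\mathrm i\xi\cdot X}=e^{-\xi^T\beta\xi/2}\operatorname{Tr}[\rho\,e^{\mathrm i\xi\cdot LR}].$$
We always assume $LL^T+\beta>0$, so that the outcome has a density. Up to rescaling, the heterodyne measurement has $L=I$ and $\beta=I/2$.

For states with finite energy we define, equivalently to [11],
$$S(X|B)=-D(\rho_{XB}\,\|\,\gamma\otimes\rho_B)-\mathbb E\ln\gamma(X)\in[-\infty,\infty).\tag{4}$$
Here $D$ is the relative entropy and $\gamma$ is any nondegenerate Gaussian density; the value does not depend on $\gamma$. For $Z$, densities are taken with respect to $\mu$. If $S(\rho_B)<\infty$, then (4) equals $S(\rho_{XB})-S(\rho_B)$.

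### 2.2 Undistillable states

For vectors $e_0,e_1$ of $A$, let $\rho_{ij}=\langle e_i|\rho_{AB}|e_j\rangle$, an operator on $B$. We call $\rho_{AB}\ge0$ *one-copy undistillable* if
$$\begin{pmatrix}\rho_{00}&\rho_{10}\\ \rho_{01}&\rho_{11}\end{pmatrix}\ge0\qquad\text{for all }e_0,e_1.\tag{5}$$

Suppose that (5) fails on a vector $(v_0,v_1)$. Projecting onto the spans of $e_0,e_1$ and of $v_0,v_1$ then leaves an entangled two-qubit state, which is distillable [24]. Hence (5) holds for every undistillable state, in particular for separable states and for states with positive partial transpose [12]. Condition (5) is preserved by sums and by local completely positive maps.

We call a state *regular* if its memories are finite-dimensional, its photon number is bounded, and $\rho\ge\epsilon\,|0\rangle\langle0|\otimes I$ for some $\epsilon>0$. Then $\omega_\rho\ge\epsilon I$. Lemma 2 in the Appendix reduces our inequalities to regular states.

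### 2.3 Fisher informations

Let $q>0$ be a matrix with eigenvalues $q_m$, and let $c$ have entries $c_{mn}$ in the eigenbasis of $q$. For $0\le s\le1$, set
$$\|c\|_{s,q}^2=\sum_{m,n}\frac{|c_{mn}|^2}{(1-s)q_m+sq_n}=\max_Y\Big\{2\operatorname{Re}\operatorname{Tr}Y^\dagger c-s\operatorname{Tr}qY^\dagger Y-(1-s)\operatorname{Tr}qYY^\dagger\Big\}.\tag{6}$$
The first expression is convex in $s$. The second shows joint convexity in $(c,q)$.

The Bogoliubov–Kubo–Mori norm is $\|c\|_q^2=\int_0^1\|c\|^2_{s,q}\,ds$. It comes from an inner product $\langle\cdot,\cdot\rangle_q$ and satisfies $\|c^\dagger\|_q=\|c\|_q$. On Hermitian matrices it is the Hessian of $q\mapsto\operatorname{Tr}q\ln q$ [17].

**Lemma 1 (Cauchy–Schwarz inequality).** *Let $A$ and $B$ be finite-dimensional, let $\tau\ge0$ act on $AB$, and let $\Lambda\ge0$ and $b$ act on $A$. Put*
$$q=\operatorname{Tr}_A[\Lambda\tau],\qquad c=\operatorname{Tr}_A[\Lambda b\tau],\qquad r=\operatorname{Tr}_A[\Lambda b\tau b^\dagger],$$
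*and assume $q>0$. Then $\|c\|_{1,q}^2\le\operatorname{Tr}r$. If $\tau$ is one-copy undistillable, then $\|c\|_{s,q}^2\le\operatorname{Tr}r$ for every $s\in[0,1]$, and so $\|c\|_q^2\le\operatorname{Tr}r$.*

*Proof.* Write $\Lambda=\sum_l|\lambda_l\rangle\langle\lambda_l|$, take $e_0=\lambda_l$ and $e_1=b^\dagger\lambda_l$, and sum over $l$. Positivity of $\tau$ and condition (5) give, respectively,
$$\begin{pmatrix}q&c^\dagger\\ c&r\end{pmatrix}\ge0,\qquad\begin{pmatrix}q&c\\ c^\dagger&r\end{pmatrix}\ge0 .$$
Taking Schur complements gives $r\ge cq^{-1}c^\dagger$ and $r\ge c^\dagger q^{-1}c$. The traces of these inequalities are the cases $s=1$ and $s=0$, and convexity in $s$ gives the rest. ∎

We will apply the lemma on the subspace with at most $n$ photons, which the $a_i$ preserve.

## 3 Isoperimetric inequality with quantum memory

For a regular state $\rho_{AB}$, let $q(z)=\langle z|\rho_{AB}|z\rangle$ and
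$$J_s(Z|B)=\sum_{i=1}^M\int\|\bar\partial_iq\|_{s,q}^2\,d\mu .$$
Since $\omega_\rho\ge\epsilon I$, this is a finite, positive and continuous function of $s\in[0,1]$.

**Theorem 1 (isoperimetric inequality).** *For every regular state $\rho_{AB}$,*
$$S(Z|B)\ge M+M\int_0^1\ln\frac{M}{J_s(Z|B)}\,ds .\tag{7}$$

By Jensen's inequality, (7) implies the usual form of the inequality, in which only $\int_0^1J_s\,ds$ appears. We will need the dependence on $s$.

### 3.1 Proof of Theorem 1

Let $q_t(z)=\mathbb E\,q(z-\sqrt t\,\zeta)$, and let $S(t)$ and $J_s(t)$ be its conditional entropy and Fisher informations. We have
$$q_t(z)=(1+t)^{-M}e^{-|z|^2/(1+t)}\omega_t(z),$$
where $\omega_t\ge\epsilon I$ is a polynomial whose coefficients are smooth in $t$. We may therefore differentiate under the integral and integrate by parts. From $\partial_tq_t=\mathcal L_0q_t$ we get
$$S'(t)=\sum_i\int\|\bar\partial_iq_t\|^2_{q_t}\,d\mu=\int_0^1J_s(t)\,ds .\tag{8}$$

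A derivative of the convolution $q_t$ can be put on either factor. Hence, for $t>0$ and $\lambda\in[0,1]$,
$$\bar\partial_iq_t(z)=\mathbb E\left[\lambda\,(\bar\partial_iq)(z-\sqrt t\zeta)-\frac{1-\lambda}{\sqrt t}\,\zeta_i\,q(z-\sqrt t\zeta)\right].$$
Apply the joint convexity of (6), integrate over $z$, and sum over $i$. The cross term vanishes because $\mathbb E\zeta_i=0$. Since $\|q\|_{s,q}^2=\operatorname{Tr}q$, we obtain
$$J_s(t)\le\lambda^2J_s(0)+(1-\lambda)^2\frac Mt .$$
With $F(s)=M/J_s(0)$, the optimal $\lambda$ gives $J_s(t)\le M/(F(s)+t)$.

The density $q_T$ is a mixture of product states whose classical part is a translate of $\sqrt T\zeta$. Concavity of the conditional entropy gives $S(T)\ge M+M\ln T$. Integrating (8), we find
$$S(0)\ge M+M\ln T-M\int_0^1\ln\frac{F(s)+T}{F(s)}\,ds .$$
Letting $T\to\infty$ proves (7). ∎

## 4 Tripartite uncertainty relation with undistillable memory

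**Theorem 2 (tripartite relation).** *Let $\rho_{ABC}$ have finite energy on $A$, and let $\rho_{AB}$ be one-copy undistillable. Then there is $G\ge0$ such that*
$$S(Z|B)\ge M\,\theta(G+1),\qquad S(Z|C)\ge M\big(\theta(G+1)-\theta(G)\big).\tag{9}$$
*In particular $S(Z|B)\ge M$, and*
$$S(Z|B)+S(Z|C)\ge M\min_{G\ge0}\big(2\theta(G+1)-\theta(G)\big).$$

Numerically the minimum is about $1.739$. For two unrestricted memories the optimal constant is $\ln4\approx1.386$ [6].

### 4.1 Proof of Theorem 2

Assume first that $\rho_{ABC}$ is regular. Put $q(z)=\langle z|\rho_{ABC}|z\rangle$ and $F(s)=M/J_s(Z|B)$. By (3),
$$c_i:=\langle z|(a_i-z_i)\rho|z\rangle=\bar\partial_iq,\qquad r_i:=\langle z|(a_i-z_i)\rho(a_i-z_i)^\dagger|z\rangle=q+\partial_i\bar\partial_iq .$$
Thus $\int\operatorname{Tr}r_i\,d\mu=1$.

*Undistillability.* Apply Lemma 1 to $\rho_{AB}$ with $\Lambda=|z\rangle\langle z|$ and $b=a_i-z_i$. Integrating over $z$ and summing over $i$ gives $J_s(Z|B)\le M$, that is, $F\ge1$.

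*Concavity of $F$.* By (6), $J_s(Z|B)=\int\ell_s^{-1}d\nu$. Here $\nu$ is a positive measure on the variables $(z,i,m,n)$, and $\ell_s>0$ is affine in $s$. Let $s=\lambda s_1+(1-\lambda)s_2$ and $y=1/(J_s\ell_s)$, so that $\int y\,d\nu=1$. The Cauchy–Schwarz inequality gives
$$\frac1{J_s}=\int\ell_sy^2d\nu=\lambda\int\ell_{s_1}y^2d\nu+(1-\lambda)\int\ell_{s_2}y^2d\nu\ge\frac\lambda{J_{s_1}}+\frac{1-\lambda}{J_{s_2}} .$$
Hence $F$ is concave.

*The second memory.* Let $Y_B$ and $Y_C$ act on $B$ and $C$, and put $Y=sY_B+(1-s)Y_C$. Operators on different systems commute, so
$$Y_B^\dagger Y_C+Y_C^\dagger Y_B=Y_CY_B^\dagger+Y_BY_C^\dagger\le Y_BY_B^\dagger+Y_CY_C^\dagger .$$
Therefore
$$Y^\dagger Y\le s\big[sY_B^\dagger Y_B+(1-s)Y_BY_B^\dagger\big]+(1-s)\big[(1-s)Y_C^\dagger Y_C+sY_CY_C^\dagger\big].$$
Insert this $Y$ in the variational formula (6) for $\|c_i\|^2_{1,q}$, and maximize over $Y_B$ and $Y_C$. With the first part of Lemma 1, applied to the memory $BC$, we get
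$$s\,\|\operatorname{Tr}_Cc_i\|^2_{s,\operatorname{Tr}_Cq}+(1-s)\,\|\operatorname{Tr}_Bc_i\|^2_{1-s,\operatorname{Tr}_Bq}\le\|c_i\|_{1,q}^2\le\operatorname{Tr}r_i .$$
Integrating and summing over $i$ gives
$$sJ_s(Z|B)+(1-s)J_{1-s}(Z|C)\le M.\tag{10}$$

*Conclusion.* Apply Theorem 1 to each memory. Using (10) and $\int_0^1\ln(1-s)\,ds=-1$, we find
$$\frac{S(Z|B)}M\ge1+\int_0^1\ln F(s)\,ds,\qquad\frac{S(Z|C)}M\ge-\int_0^1\ln\left(1-\frac s{F(s)}\right)ds .$$
Since $F$ is concave and $F\ge1$, Lemma 3 in the Appendix gives (9).

For a general state, take the regular approximations of Lemma 2 and their parameters $G_n$. Since $\limsup_nM\theta(G_n+1)\le S(Z|B)<\infty$, a subsequence of $G_n$ converges. By Lemma 2, its limit satisfies (9). ∎

## 5 Bipartite uncertainty relation with undistillable memory

**Theorem 3 (bipartite relation).** *Let $\rho_{AB}$ be one-copy undistillable, with finite energy on $A$ and $S(\rho_B)<\infty$. Then $S(A|B)\ge0$ and*
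$$S(Z|B)\ge M\,\theta\!\left(\theta^{-1}\!\left(\frac{S(A|B)}M\right)+1\right)\ge M.\tag{11}$$

**Remark 1.** For every $x>0$,
$$\ln(e^x+1)<\theta\big(\theta^{-1}(x)+1\big)<1+\ln\big(1+g^{-1}(x)\big).\tag{12}$$
The three terms are the optimal bounds per mode at conditional entropy $x$ per mode for an arbitrary memory [6], an undistillable memory, and no memory [15].

The first inequality says $e^{\theta(G+1)}>e^{\theta(G)}+1$. It is the strict superadditivity of the geometric mean over $s\in[0,1]$, applied to $1-s+Gs$ and $s$, and it also holds at $x=0$.

For the second, apply Lemma 3 to the constant $F=1+E$, where $E=g^{-1}(x)$. Then $\theta(G+1)=1+\ln(1+E)$, and the lemma gives $1+\ln(1+E)-g(E)>\theta(G+1)-\theta(G)$. Hence $\theta^{-1}(x)<G$, as required.

Together with Theorem 5, (12) shows that even separable states can violate the conditional version of the memoryless relation.

**Corollary 1 (distillability witnessing).** *Let $\rho_{AB}$ have finite energy on $A$ and $S(Z|B)<M$. Then local projections turn a single copy of $\rho_{AB}$, with positive probability, into an entangled two-qubit state. In particular, $\rho_{AB}$ is distillable. The threshold $M$ cannot be raised.*

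*Proof.* By Theorem 2, condition (5) fails. The vacuum, in a product with any memory, has $S(Z|B)=M$. ∎

**Remark 2.** This witness detects states that the witness derived from (1) cannot. Take a two-mode squeezed vacuum with $E$ photons per mode, and attenuate the memory with transmissivity $0<\eta\le1/2$. Then $S(A|B)=g((1-\eta)E)-g(\eta E)\ge0$. Yet $S(Z|B)=1+\ln(1+E)-g(\eta E)$ is smaller than $1$ for small $E>0$.

### 5.1 Proof of Theorem 3

The inequality $S(A|B)\ge0$ follows from the reduction criterion [25], whose proof we recall. Let $\{e_i\}$ be an orthonormal basis of $A$, and let $\psi=\sum_ie_i\otimes v_i$ be a finite sum. Then $\langle\psi|I\otimes\rho_B-\rho_{AB}|\psi\rangle$ is the sum over $i<j$ of the expectations of the matrix (5), built from $e_i,e_j$, in the vector $(v_j,-v_i)$. Thus $\rho_{AB}\le I\otimes\rho_B$. Operator monotonicity of the logarithm then gives $S(\rho_{AB})\ge S(\rho_B)$.

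Let $C$ purify $\rho_{AB}$. Finite energy implies that $S(\rho_A)$ is finite, so $S(\rho_C)=S(\rho_{AB})$ is finite too. Given $Z$, the state of $BC$ is pure, so $S(B|Z)=S(C|Z)$. As in [6], this gives
$$S(A|B)=S(Z|B)-S(Z|C).\tag{13}$$

Take $G$ from Theorem 2, and define $G'\ge G$ by $S(Z|B)=M\theta(G'+1)$. Since $\theta$ is concave,
$$\frac{S(Z|C)}M\ge\theta(G+1)-\theta(G)\ge\theta(G'+1)-\theta(G').$$
By (13), $S(A|B)\le M\theta(G')$. This is (11). ∎

## 6 Uncertainty relations with undistillable memory for Gaussian measurements

**Theorem 4 (Gaussian measurements).** *Let $X_1,\dots,X_K$ be the outcomes of Gaussian measurements $(L_k,\beta_k)$ on $A$, and let $p_1,\dots,p_K>0$. Every one-copy undistillable state $\rho_{AB}$ with finite energy on $A$ satisfies*
$$\sum_kp_kS(X_k|B)\ge\inf_\sigma\sum_k\frac{p_k}2\ln\det\big(2\pi e\,(L_k\sigma L_k^T+\beta_k)\big),\tag{14}$$
*where $\sigma$ ranges over the covariance matrices of pure Gaussian states of $A$.*

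Pure Gaussian states with a trivial memory approach the right-hand side. The optimal constant is therefore the same with an undistillable memory as with no memory.

**Corollary 2 (quadratures).** *Under the hypotheses on $\rho_{AB}$ of Theorem 4, the $M$ positions and the $M$ momenta satisfy*
$$S(Q|B)+S(P|B)\ge M\ln(e\pi).$$
*For $M=1$, let $Q_\varphi=Q\cos\varphi+P\sin\varphi$. If $p_k>0$, $\sum_kp_k=1$ and $\sum_kp_ke^{2\mathrm i\varphi_k}=0$, then*
$$\sum_kp_kS(Q_{\varphi_k}|B)\ge\tfrac12\ln(e\pi).$$

*Proof.* For the first claim, Fischer's inequality gives $\det\sigma_{QQ}\det\sigma_{PP}\ge\det\sigma=4^{-M}$. For the second, the variance of $Q_\varphi$ in a pure Gaussian state has the form
$$\tfrac12\big(\cosh t+\sinh t\cos(2\varphi-\varphi_0)\big)\ge\tfrac12e^{t\cos(2\varphi-\varphi_0)},$$
and the exponents average to zero. ∎

For a trivial memory and equally spaced angles, the second bound is the one proposed in [26]; see [27] for the case of four quadratures. Our concern here is its validity with memory.

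### 6.1 Proof of Theorem 4

*Step 1: reduction to the vacuum.* We may assume that the infimum in (14) is finite. We may also assume that it is attained. Indeed, add the heterodyne measurement to the family, with weight $p_0>0$. Its entropy on pure Gaussian states is positive and diverges as $\|\sigma\|\to\infty$, so the new infimum is attained and is at least the old one. Its conditional entropy in $\rho_{AB}$ is bounded above, so we can let $p_0\to0$ at the end.

After a Gaussian unitary on $A$, the minimizer is the vacuum. After an invertible linear change of each outcome, which shifts both sides of (14) equally, each outcome in the vacuum has the standard Gaussian law $\gamma$. By Lemma 2, we may assume that $\rho=\rho_{AB}$ is regular.

Consider one measurement, and drop the index $k$. Write
$$(LR)_j=b_j+b_j^\dagger,\qquad b_j=\sum_iu_{ji}a_i,$$
with $u$ a complex $m\times M$ matrix. The normalization says $\beta=I-\operatorname{Re}uu^\dagger$. Since $L\Delta L^T=2\operatorname{Im}uu^\dagger$, the condition on $\beta$ becomes $uu^\dagger\le I$. Moreover,
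$$\tfrac12\mathbb E|X|^2=\frac m2+\sum_j\langle b_j^\dagger b_j\rangle+\operatorname{Re}\sum_{i,l}(u^Tu)_{il}\langle a_ia_l\rangle .\tag{15}$$

For each complex symmetric matrix $T$, there is a family of squeezed vacua with $\langle a_ia_l\rangle=tT_{il}+O(t^2)$ and $\langle a_i^\dagger a_l\rangle=O(t^2)$. On this family, the entropy of $X$ is $\frac m2\ln2\pi+\frac12\mathbb E|X|^2+O(t^2)$. Minimality of the vacuum therefore implies
$$\sum_kp_k\,u_k^Tu_k=0.\tag{16}$$
Put $D_u=D(\rho_{XB}\|\gamma\otimes\rho_B)$. By (4), (15) and (16), it remains to prove
$$\sum_kp_kD_{u_k}\le\sum_kp_k\sum_j\langle b_{k,j}^\dagger b_{k,j}\rangle_\rho .\tag{17}$$

*Step 2: the outcome density.* Let $\nabla_j=\sum_i(u_{ji}\bar\partial_i+\bar u_{ji}\partial_i)$, the derivative along the $j$-th column of $u^\dagger$. Put $\mathcal L_u=\frac12\sum_j\nabla_j^2$. For $\tau$ with bounded photon number, the operator-valued law of the outcome is $f_\tau\,d\gamma$, where
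$$f_\tau(x)=(e^{\mathcal L_0-\mathcal L_u}\omega_\tau)(u^\dagger x).\tag{18}$$
Indeed, by normal ordering and (3), the Fourier transform of the law is
$$e^{-|\xi|^2/2}\operatorname{Tr}_A\big[e^{\mathrm i\xi\cdot b}\,\tau\,e^{\mathrm i\xi\cdot b^\dagger}\big]=e^{-|\xi|^2/2}\,(e^{\mathrm i\xi\cdot\nabla}e^{\mathcal L_0}\omega_\tau)(0).$$
This agrees with (18), because every polynomial $h$ satisfies
$$\int e^{\mathrm i\xi\cdot x}h(u^\dagger x)\,d\gamma(x)=e^{-|\xi|^2/2}(e^{\mathrm i\xi\cdot\nabla}e^{\mathcal L_u}h)(0).$$

The densities are continuous, so $f_\tau(x)\ge0$ for every $x$ whenever $\tau\ge0$. On a subspace of bounded photon number we thus have $f_\tau(x)=\operatorname{Tr}_A[\Lambda_x\tau]$ with $\Lambda_x\ge0$.

*Step 3: interpolation.* For $0<\eta\le1$ and $w\in\mathbb C^M$, let
$$\tau=W\rho W^\dagger,\qquad W=\eta^{N/2}e^{\bar w\cdot a}.$$
Up to normalization, $\tau$ is the state left when a fraction $1-\eta$ of the light is split off and heterodyned. It is one-copy undistillable, satisfies $\tau\ge\epsilon|0\rangle\langle0|\otimes I$, and has symbol $\omega_\rho(w+\sqrt\eta\,z)$. Hence
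$$f_\tau(x)=\Omega_\eta(w+\sqrt\eta\,u^\dagger x),\qquad\Omega_\eta=e^{\eta(\mathcal L_0-\mathcal L_u)}\omega_\rho .$$
Taking $x=0$ shows that $\Omega_\eta\ge\epsilon I$ everywhere.

Now let $w=\sqrt{1-\eta}\,\zeta$, let $x$ be independent of $\zeta$ with law $\gamma$, and put $V_\eta=w+\sqrt\eta\,u^\dagger x$. Define the continuous function
$$\Phi_u(\eta)=\mathbb E\operatorname{Tr}\big[\Omega_\eta(V_\eta)\ln\Omega_\eta(V_\eta)\big],\qquad0\le\eta\le1 .$$
We write $\Phi_0$ for the case $u=0$, in which $f_\tau=\tau_B$. The value $\Phi_u(0)$ does not depend on $u$, and $\Phi_u(1)-\Phi_0(1)=D_u$. Therefore
$$D_u=\int_0^1\big(\Phi_u'(\eta)-\Phi_0'(\eta)\big)\,d\eta .\tag{19}$$

For smooth $h$ with polynomially bounded derivatives, Gaussian integration by parts gives
$$\frac d{d\eta}\mathbb E\,h(\eta,V_\eta)=\mathbb E\big[(\partial_\eta+\mathcal L_u-\mathcal L_0)h\big].$$
This applies to $h=\operatorname{Tr}\Omega_\eta\ln\Omega_\eta$, because $\Omega_\eta$ is a polynomial bounded below by $\epsilon I$. The terms containing $\ln\Omega_\eta$ cancel, and only the Hessian terms remain:
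$$\Phi_u'=\mathbb E\Big[\tfrac12\sum_j\|\nabla_j\Omega_\eta\|_{\Omega_\eta}^2-\sum_i\|\bar\partial_i\Omega_\eta\|^2_{\Omega_\eta}\Big].$$

Put $f=f_\tau$, $c_i=f_{a_i\tau}$ and $d_j=f_{b_j\tau}=\sum_iu_{ji}c_i$. By (3), $c_i=\sqrt\eta\,(\bar\partial_i\Omega_\eta)(V_\eta)$, so
$$\eta\,\Phi_u'=\mathbb E_w\int\Big[\tfrac12\sum_j\|d_j+d_j^\dagger\|_f^2-\sum_i\|c_i\|_f^2\Big]d\gamma .\tag{20}$$

*Step 4: the estimate.* Fix $w$. For a matrix-valued polynomial $c(x)$, write $c^\circ=\int c\,d\gamma$ and
$$\mathcal V(c)=\int\|c\|_f^2\,d\gamma-\|c^\circ\|_{\tau_B}^2 .$$
Since $f^\circ=\tau_B$, joint convexity shows that $\mathcal V$ is a positive semidefinite Hermitian form. It also satisfies $\mathcal V(c^\dagger)=\mathcal V(c)$. The triangle inequality and $u^\dagger u\le I$ give, respectively,
$$\tfrac12\mathcal V(d_j+d_j^\dagger)\le2\mathcal V(d_j),\qquad\sum_j\mathcal V(d_j)\le\sum_i\mathcal V(c_i).$$

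The matrices $c_i^\circ=\operatorname{Tr}_A[a_i\tau]$ do not depend on $u$. Subtracting from (20) its case $u=0$, we obtain
$$\begin{aligned}\eta(\Phi_u'-\Phi_0')&=\mathbb E_w\Big[\tfrac12\sum_j\mathcal V(d_j+d_j^\dagger)-\sum_i\mathcal V(c_i)+\tfrac12\sum_j\|d_j^\circ+d_j^{\circ\dagger}\|^2_{\tau_B}\Big]\\&\le\mathbb E_w\Big[\sum_j\mathcal V(d_j)+\sum_j\|d_j^\circ\|_{\tau_B}^2+\operatorname{Re}\sum_j\langle d_j^{\circ\dagger},d_j^\circ\rangle_{\tau_B}\Big]\\&=\mathbb E_w\Big[\sum_j\int\|d_j\|_f^2\,d\gamma+\operatorname{Re}\sum_{i,l}(u^Tu)_{il}\,\langle c_i^{\circ\dagger},c_l^\circ\rangle_{\tau_B}\Big].\end{aligned}\tag{21}$$
By (16), the last term vanishes in the weighted sum over $k$.

Since $\tau$ is one-copy undistillable, Lemma 1 with $\Lambda=\Lambda_x$ and $b=b_j$ gives
$$\int\|d_j\|_f^2\,d\gamma\le\operatorname{Tr}[b_j\tau b_j^\dagger].$$
Finally, $b_jW=\sqrt\eta\,Wb_j$. Also, (3) shows that $\mathbb E_w\,W(\cdot)W^\dagger$ preserves the trace. Hence
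$$\mathbb E_w\operatorname{Tr}[b_j\tau b_j^\dagger]=\eta\,\langle b_j^\dagger b_j\rangle_\rho .$$
Summing (21) with weights $p_k$, dividing by $\eta$ and using (19) proves (17). ∎

## 7 Optimality of the uncertainty relations

**Theorem 5 (optimality of the bipartite and tripartite relations).** *Let $B$ have $M$ modes. For $G\ge0$ and $E>0$, consider the separable Gaussian state*
$$\rho_{AB}^{(G,E)}=\mathbb E\Big[\,|\sqrt{GE}\,\zeta\rangle\langle\sqrt{GE}\,\zeta|\otimes|\sqrt E\,\bar\zeta\rangle\langle\sqrt E\,\bar\zeta|\,\Big],$$
*and let $C$ purify it. As $E\to\infty$,*
$$S(A|B)\to M\theta(G),\qquad S(Z|B)\to M\theta(G+1),\qquad S(Z|C)\to M\big(\theta(G+1)-\theta(G)\big).$$
*Hence (9) and (11) are optimal at every point, even among separable Gaussian states $\rho_{AB}$.*

*Proof.* The state is a product over pairs of modes, so take $M=1$. Its covariance matrix is
$$\begin{pmatrix}(GE+\frac12)I_2&\sqrt G\,E\,\sigma_Z\\ \sqrt G\,E\,\sigma_Z&(E+\frac12)I_2\end{pmatrix},\qquad\sigma_Z=\operatorname{diag}(1,-1).$$
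The symplectic eigenvalues are $n_\pm+\frac12$, where
$$n_+-n_-=|G-1|E,\qquad n_++n_-+1=\sqrt{(G-1)^2E^2+2(G+1)E+1}.$$
We have $S(A|B)=g(n_+)+g(n_-)-g(E)$, and $g(x)=1+\ln x+o(1)$ as $x\to\infty$.

If $G\ne1$, then $n_+/E\to|G-1|$ and $n_-\to\min(G,1)/|G-1|$. Therefore
$$S(A|B)\to\ln|G-1|+g\!\left(\frac{\min(G,1)}{|G-1|}\right)=\theta(G).$$
If $G=1$, then $n_\pm\sim\sqrt E$, and the limit is $1=\theta(1)$.

The outcome is $Z=\sqrt{GE}\,\zeta+\zeta'$, with $\zeta'$ an independent copy of $\zeta$. Given $Z$, the memory is in a displaced thermal state with mean thermal photon number $E/(1+GE)$. Thus
$$S(Z|B)=1+\ln(1+GE)+g\!\left(\frac E{1+GE}\right)-g(E).$$
For $G>0$ this tends to $\ln G+g(1/G)=\theta(G+1)$, and for $G=0$ it equals $1$. The third limit follows from (13). ∎

## Appendix

**Lemma 2 (approximation).** *Let $\rho_{ABC}$ have finite energy on $A$, with $\rho_{AB}$ one-copy undistillable. There are regular states $\rho^{(n)}_{ABC}$, with $\rho^{(n)}_{AB}$ one-copy undistillable, such that for every Gaussian measurement*
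$$\limsup_nS(X|B)_{\rho^{(n)}}\le S(X|B)_\rho,\qquad\limsup_nS(X|C)_{\rho^{(n)}}\le S(X|C)_\rho .$$

*Proof.* Let $\Pi_n$ project onto the subspace of $A$ with at most $n$ photons. On each memory, take finite-rank projectors $P_n$ increasing to the identity and a unit vector $v$ in the range of $P_1$. Define the channel
$$\mathcal C_n(\cdot)=P_n(\cdot)P_n+\operatorname{Tr}[(I-P_n)\,\cdot\,]\,|v\rangle\langle v| .$$
Let $\pi_n$ be the maximally mixed state of the two truncated memories. For large $n$, put
$$\rho^{(n)}=\Big(1-\frac1n\Big)\frac{(\mathcal C_n^B\otimes\mathcal C_n^C)(\Pi_n\rho\,\Pi_n)}{\operatorname{Tr}\Pi_n\rho}+\frac1n\,|0\rangle\langle0|\otimes\pi_n .$$
These states are regular and converge to $\rho$ in trace norm. Since $\mathcal C_n^C$ preserves the trace, $\rho_{AB}^{(n)}$ comes from $\rho_{AB}$ by local operations and mixing with a product state. It therefore satisfies (5).

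The operator $(N+1)^{1/2}\rho_A(N+1)^{1/2}$ is trace class, $\Pi_n$ commutes with $N$, and quadratic polynomials in $R$ are form-bounded by $N+1$. Hence $\mathbb E\ln\gamma(X)$ converges. The claim follows from (4) and the joint lower semicontinuity of the relative entropy [28]. ∎

**Lemma 3 (optimal profile).** *Let $F:[0,1]\to[1,\infty)$ be continuous and concave. Define $G\ge0$ by $1+\int_0^1\ln F\,ds=\theta(G+1)$. Then*
$$-\int_0^1\ln\left(1-\frac s{F(s)}\right)ds\ge\theta(G+1)-\theta(G),$$
*with equality only for $F(s)=1+Gs$.*

*Proof.* If $G=0$, then $F\equiv1$ and both sides equal $1$. Let $G>0$, and put $\delta(s)=\ln F(s)-\ln(1+Gs)$. By (2), $\int_0^1\delta\,ds=0$.

Since $F-1$ is concave and nonnegative, $(F(s)-1)/s$ is nonincreasing. Hence there is $s_0\in[0,1]$ such that $\delta\ge0$ on $(0,s_0)$ and $\delta\le0$ on $(s_0,1)$.

For $0<s<1$, the function $y\mapsto-\ln(1-se^{-y})$ is strictly convex on $[0,\infty)$. Its slope at $y=\ln(1+Gs)$ is $-\kappa(s)$, where $\kappa(s)=s/(1-s+Gs)$ is bounded and increasing. The tangent line inequality gives
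$$-\int_0^1\ln\Big(1-\frac sF\Big)ds\ge\int_0^1\ln\frac{1+Gs}{1-s+Gs}\,ds-\int_0^1\big(\kappa(s)-\kappa(s_0)\big)\,\delta(s)\,ds .$$
By (2), the first integral on the right is $\theta(G+1)-\theta(G)$. The second has a nonpositive integrand. By strict convexity, equality requires $\delta\equiv0$. ∎
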